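\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\clA}{{\mathcal A}}
\newcommand{\clE}{{\mathcal E}}
\newcommand{\bfA}{{\mathbf A}}
\newcommand{\bfB}{{\mathbf B}}
\newcommand{\bfPi}{{\mathbf\Pi}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbC}{{\mathbb C}}
\newcommand{\re}{\operatorname{\mathfrak{Re}}}

\begin{document}
\title{A Parity Law for Ensemble Feedback Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{{\sc MSC2020}: 93D15, 93B52, 49N10, 93C20.
{\sc Keywords}: Ensemble feedback, Algebraic Riccati equation, Training set, Heat equation.}

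\begin{abstract}
The Riccati based ensemble feedback of Guth, Kunisch, and Rodrigues is studied for self-adjoint systems with one input and an uncertain reaction coefficient. Whether it stabilizes the systems on which it was trained is shown to depend on the parity of their number~$N$. For the Dirichlet heat equation on $(0,2\pi)$, with an actuator that acts on both of the first two modes and any training set in $[13/8,9/4)$, all training systems are stabilized if $N$ is odd, and all are made more unstable if $N$ is even. This holds for every control weight. For general nonresonant spectra and sufficiently narrow training sets, it is determined for each~$N$ and each number of unstable modes whether the feedback succeeds always, sometimes, or never.
\end{abstract}

\maketitle

\section{Introduction}
A feedback often has to be designed before the coefficients of the system are known. For this situation Guth, Kunisch, and Rodrigues~\cite{GKR} proposed the following construction. One selects $N$ training parameters, lets the corresponding systems share one input, and solves the algebraic Riccati equation of this extended system. The resulting gain is then applied to $N$ copies of the measured state. In the experiments of~\cite{GKR}, this \emph{ensemble feedback} is more robust than the Riccati feedback for the mean parameter.

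In this work we ask how its success depends on the number~$N$. One would expect $N$ to be irrelevant when the training parameters are close to each other, and additional parameters to be helpful otherwise. The stability result \cite[Cor.~3.9]{GKR} does not decide this, because its smallness threshold depends on the training set itself.

We find that the parity of~$N$ can decide the outcome. Consider the heat equation with uncertain reaction coefficient from \cite[Sect.~4.3]{GKR}, with an actuator interval that is not centered in the domain, and take any training set in $[13/8,9/4)$. Each training system then has two unstable modes. If $N$ is odd, the feedback stabilizes all of them. If $N$ is even, it strictly increases the growth rate of each of them. Adding a single training parameter, anywhere in the interval, turns one outcome into the other.

The mechanism is as follows. In a diagonal system with one input, the modal contributions of a stabilizing gain alternate in sign along the positive eigenvalues. We show that, for the Riccati gain, their tail sums alternate as well. In the extended system each mode is represented by $N$ eigenvalues. Passing from one mode to the next therefore reverses the sign $N$ times, whereas an individual system needs one reversal.

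Section~\ref{sec:gains} introduces the class of systems, which are self-adjoint with one input, and proves this sign rule in a quantitative form. Section~\ref{sec:parity} contains the results on even and odd training sets, and a classification for narrow training sets. The heat equation is treated in Section~\ref{sec:heat}.

\subsection{Related Literature}
The closest work is~\cite{GKR}. Its closed-loop simulations use three or five training parameters. It reports one failure, for a compartment model with a very large parameter range, and attributes it to the coarseness of the training set. The construction is carried over to tracking problems in~\cite{GKRtrack}. An alternative, which selects online from a library of gains, is given in~\cite{GKRonline}, and a feedback shared by all realizations is optimized directly in~\cite{BIGKV}. To our knowledge, a dependence on the parity of~$N$ has not been observed before.

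Feedbacks that read the state of the whole ensemble are studied in~\cite{BC,Chen,SW}. In particular, \cite{Chen} treats pole placement for countable diagonal ensembles. These works concern the stability of the extended system, which is guaranteed in our setting. Our question concerns the restriction of its gain to a single member.

Two classical ideas enter our proofs. One is the return difference identity of Kalman~\cite{Kalman}, together with its spectral factorization. The other is to obstruct stabilization by counting sign changes on the positive real axis, as in the parity interlacing condition of Youla, Bongiorno, and Lu~\cite{YBL}. That condition is a property of the plant. The obstruction found here is created by the design, since all our ensembles can be stabilized by a common static gain.

\section{The Ensemble Feedback and Its Modal Gains}\label{sec:gains}
Let $H=\bbR^M$ for a positive integer $M$, or $H=\ell^2$ and $M=\infty$. Let $\lambda_1\le\lambda_2\le\dots$ be $M$ real numbers, with $\lambda_j\to+\infty$ if $M=\infty$. We set $\lambda_0\coloneqq-\infty$ and, if $M$ is finite, $\lambda_{M+1}\coloneqq+\infty$. We consider the systems
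\begin{equation}\label{eq:sys}
\dot x=\clA_\sigma x+Bu,\qquad \clA_\sigma\coloneqq\operatorname{diag}(\sigma-\lambda_j),\qquad B=(b_j)\in H,\qquad u(t)\in\bbR.
\end{equation}
Self-adjoint parabolic equations with compact resolvent, one distributed actuator, and reaction coefficient $\sigma$ take this form in an orthonormal basis of eigenfunctions.

A training set $\varSigma$ consists of $N\ge2$ parameters $\sigma_1<\dots<\sigma_N$. We write
\[
\delta\coloneqq\sigma_N-\sigma_1,\qquad a_{ij}\coloneqq\sigma_i-\lambda_j,\qquad c_{ij}\coloneqq|a_{ij}|.
\]
The following assumption is in force throughout Sections~\ref{sec:gains} and~\ref{sec:parity}.

\begin{assumption}\label{ass}
There is an integer $0\le d\le M$ such that $\varSigma\subset(\lambda_d,\lambda_{d+1})$. Moreover, $b_j\ne0$ for $1\le j\le d$, and $\delta<\lambda_{j+1}-\lambda_j$ for $1\le j<d$.
\end{assumption}

Thus every training system has $d$ unstable modes, and the intervals $[a_{1j},a_{Nj}]$, $j\le d$, are pairwise disjoint. If $d\ge1$, the smallest positive number among the $a_{ij}$ is
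\[
a_\circ\coloneqq a_{1d}=\sigma_1-\lambda_d.
\]

Following~\cite{GKR}, let $\bfA_\varSigma\coloneqq\operatorname{diag}(\clA_{\sigma_1},\dots,\clA_{\sigma_N})$, let $\clE x\coloneqq(x,\dots,x)\in H^N$, and let $\bfB\coloneqq\clE B$. The positive eigenvalues of $\bfA_\varSigma$ are simple, and the corresponding entries of $\bfB$ are nonzero. Hence $(\bfA_\varSigma,\bfB)$ is stabilizable. For each control weight $\alpha>0$, the equation
\begin{equation}\label{eq:ric}
\bfA_\varSigma\bfPi_\varSigma+\bfPi_\varSigma\bfA_\varSigma-\tfrac1\alpha\bfPi_\varSigma\bfB\bfB^\top\bfPi_\varSigma+\tfrac1N\mathbf 1=0
\end{equation}
therefore has a unique bounded nonnegative solution, and $\bfA_\varSigma-\frac1\alpha\bfB\bfB^\top\bfPi_\varSigma$ is stable; see \cite[Sect.~6.2]{CZ}. Stability always means exponential stability, and for $M=\infty$ equation~\eqref{eq:ric} is an identity of bilinear forms on the domain of $\bfA_\varSigma$. The ensemble feedback and its closed-loop system are
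\begin{equation}\label{eq:cl}
K_\varSigma\coloneqq-\tfrac1\alpha\bfB^\top\bfPi_\varSigma\clE,\qquad \dot x=(\clA_\sigma+BK_\varSigma)x.
\end{equation}
Changing $\sigma$ only translates the spectrum of~\eqref{eq:cl}. In particular, a gain that stabilizes~\eqref{eq:sys} for $\sigma=\sigma_N$ does so for all $\sigma\le\sigma_N$.

Let $p_{ij}$ be the entries of $\frac1\alpha\bfPi_\varSigma\bfB\in H^N$. We define the \emph{modal gains}
\[
k_{ij}\coloneqq b_jp_{ij},\qquad k_j\coloneqq\sum_{i=1}^Nk_{ij},
\]
which are absolutely summable. For $\sigma\in(\lambda_d,\lambda_{d+1})$ we write $a_j\coloneqq\sigma-\lambda_j$ and
\begin{equation}\label{eq:fg}
f(s)\coloneqq1+\sum_j\frac{k_j}{s-a_j},\qquad g(s)\coloneqq f(s)\prod_{j=1}^d(s-a_j).
\end{equation}
Finally, let $\bbC_{\ge0}\coloneqq\{s\in\bbC\mid\re s\ge0\}$.

\begin{lemma}\label{lem:test}
Let $\sigma\in(\lambda_d,\lambda_{d+1})$. The eigenvalues of $\clA_\sigma+BK_\varSigma$ in $\bbC_{\ge0}$ are the zeros of $g$ in $\bbC_{\ge0}$. System~\eqref{eq:cl} is stable if and only if there are none, and in that case $g>0$ on $[0,+\infty)$.
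\end{lemma}
\begin{proof}
The eigenvalue equation reads $(s-a_j)x_j=b_ju$, $u=K_\varSigma x$. For $s\in\bbC_{\ge0}$ we eliminate $x_j=b_ju/(s-a_j)$, $j>d$. This leaves a linear system for $(x_1,\dots,x_d,u)$ with determinant $g(s)$. The closed-loop operator has compact resolvent and generates an analytic semigroup, so its eigenvalues decide stability. The last claim follows from $g(s)/s^d\to1$ as $s\to+\infty$.
\end{proof}

\subsection{Factorization of the Return Difference}
We introduce
\[
F(s)\coloneqq1+\sum_{i,j}\frac{k_{ij}}{s-a_{ij}},\qquad
\Theta_j(s)\coloneqq\prod_{i=1}^N\frac{s+a_{ij}}{s-a_{ij}}\quad(j\le d),\qquad
\Theta\coloneqq\Theta_1\cdots\Theta_d,
\]
as well as $S_j\coloneqq\sum_ia_{ij}$ and $S\coloneqq S_1+\dots+S_d$. For $c>0$, the number $\Theta_j(-c)$ is the product of the $N$ factors $(c-a_{ij})/(c+a_{ij})\in(-1,1)$.

\begin{lemma}\label{lem:fact}
There holds $F=\Theta G$, where
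\begin{equation}\label{eq:G}
G(s)=1+\sum_{i,j}\frac{r_{ij}}{s+c_{ij}},\qquad r_{ij}=\frac{b_j^2}{2\alpha Nc_{ij}G(c_{ij})}\ge0.
\end{equation}
Furthermore, with $R\coloneqq\sum_{i,j}r_{ij}$,
\begin{equation}\label{eq:gains}
k_{ij}=r_{ij}\Theta(-c_{ij})\quad\text{for }j>d,\qquad \sum_jk_j=2S+R,\qquad R\le\frac{\|B\|}{\sqrt\alpha}.
\end{equation}
\end{lemma}
\begin{proof}
Testing~\eqref{eq:ric} with $(s-\bfA_\varSigma)^{-1}\bfB$ and $(-s-\bfA_\varSigma)^{-1}\bfB$ gives Kalman's identity
\begin{equation}\label{eq:kalman}
F(s)F(-s)=1+\frac1{\alpha N}\sum_{i,j}\frac{b_j^2}{c_{ij}^2-s^2}.
\end{equation}
Set $G\coloneqq F/\Theta$. The extended closed-loop system is stable. By the argument of Lemma~\ref{lem:test}, $G$ has neither poles nor zeros in $\bbC_{\ge0}$, and $G>0$ on $[0,+\infty)$. Since $\Theta(s)\Theta(-s)=1$, we may replace $F$ by $G$ in~\eqref{eq:kalman}. Hence the poles of $G$ are simple and lie among the points $-c_{ij}$. The residue at $-c$ is the sum of the numbers $r_{ij}$ in~\eqref{eq:G} with $c_{ij}=c$. Multiplying the series for $F$ termwise by the rational function $1/\Theta$ shows that $G$ equals $1$ plus the sum of its principal parts, and that its residues are summable. This proves~\eqref{eq:G}.

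Let $j>d$, and suppose first that $c_{ij}$ is not an eigenvalue of $\bfA_\varSigma$. Testing~\eqref{eq:ric} with the $(i,j)$-th unit vector and with $(c_{ij}-\bfA_\varSigma)^{-1}\bfB$ gives
\[
p_{ij}F(c_{ij})=\frac{b_j}{2\alpha Nc_{ij}},
\]
which yields $k_{ij}=r_{ij}\Theta(-c_{ij})$. If instead $c_{ij}=a_{i'j'}$, the corresponding off-diagonal entry of~\eqref{eq:ric} reads $p_{ij}p_{i'j'}=0$. Here $p_{i'j'}\ne0$, because $F=\Theta G$ has a pole at $a_{i'j'}$. Thus both $k_{ij}$ and $\Theta(-c_{ij})$ vanish.

The second identity in~\eqref{eq:gains} follows by computing $\lim_{s\to+\infty}s(F(s)-1)$. Finally, by~\eqref{eq:G} and symmetrization,
\[
\frac{\|B\|^2}\alpha=\sum_{i,j}2c_{ij}r_{ij}G(c_{ij})\ge\sum_{i,j}\sum_{i',j'}r_{ij}r_{i'j'}\frac{2c_{ij}}{c_{ij}+c_{i'j'}}=R^2.\qedhere
\]
\end{proof}

The actuator and the control weight enter the modal gains only through the nonnegative numbers $r_{ij}$. This is why the conditions in Theorems~\ref{thm:even}--\ref{thm:three} involve neither of them.

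\subsection{The Sign Rule}
For series $P,P'$ in powers of $1/s$, we write $P\gg P'$ if all coefficients of $P-P'$ are nonnegative. Rational functions are identified with their expansions at infinity.

\begin{lemma}\label{lem:coef}
Let $m\ge2$, let $z_1>\dots>z_m>0$, and set $\phi_n(s)\coloneqq\frac{s+z_n}{s-z_n}$ and $V\coloneqq\phi_1\cdots\phi_m$. Then the rational function
\begin{equation}\label{eq:W}
W(s)\coloneqq V(s)-1+\sum_{i,j}r_{ij}\frac{V(s)-V(-c_{ij})}{s+c_{ij}}
\end{equation}
satisfies
\begin{align}
W&\gg\Bigl(2\sum_{n=1}^mz_n+\sum_{i,j}r_{ij}\bigl(1-V(-c_{ij})\bigr)\Bigr)\frac1{s-z_m},\label{eq:W1}\\
W&\gg4z_1z_2G(z_1)\,s^{-2}\phi_3\cdots\phi_m.\label{eq:W2}
\end{align}
\end{lemma}
\begin{proof}
Since $\phi_n=1+2z_n/(s-z_n)$, we have
\[
V-1\gg\frac{2\sum_nz_n}{s-z_m}\qquad\text{and}\qquad V-1\gg4z_1z_2s^{-2}\phi_3\cdots\phi_m.
\]
Next, fix $c>0$. Let $V_n\coloneqq\phi_1\cdots\phi_n$, let $t_n\coloneqq V_n(-c)\in(-1,1)$, and let
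\[
E_n(s)\coloneqq\frac{V_n(s)-t_n}{s+c}-\frac{1-t_n}{s-z_n}.
\]
The identity $\frac{\phi_n(s)-\phi_n(-c)}{s+c}=\frac{1-\phi_n(-c)}{s-z_n}$ gives $E_1=0$ and
\[
E_n=\phi_nE_{n-1}+(1-t_{n-1})\Bigl(\frac{\phi_n}{s-z_{n-1}}-\frac1{s-z_n}\Bigr),\qquad n\ge2.
\]
As $z_{n-1}>z_n$, the last bracket is $\gg(\phi_n-1)/(s-z_n)\gg2z_ns^{-2}$. Using $1-t_1=2z_1/(z_1+c)$, we obtain by induction
\[
E_m\gg\frac{4z_1z_2}{z_1+c}\,s^{-2}\phi_3\cdots\phi_m\gg0.
\]
Now take $c=c_{ij}$, multiply by $r_{ij}$, and sum. Then $E_m\gg0$ yields~\eqref{eq:W1}, and the sharper bound yields~\eqref{eq:W2}.
\end{proof}

\begin{lemma}\label{lem:sign}
Let $1\le l<d$, $U\coloneqq\Theta_1\cdots\Theta_l$, and $V\coloneqq\Theta_{l+1}\cdots\Theta_d$. Then
\[
(-1)^{lN}(k_{l+1}+\dots+k_d)\ge|U(a_\circ)|\Bigl(2\sum_{j=l+1}^dS_j+\sum_{i,j}r_{ij}\bigl(1-V(-c_{ij})\bigr)\Bigr)>0.
\]
\end{lemma}
\begin{proof}
The sum $k_{l+1}+\dots+k_d$ is the sum of the residues of $F=UVG$ at the poles of $V$. With $W$ as in~\eqref{eq:W}, the function $VG-W$ is holomorphic at these points, and $W$ has no other poles. Write $W=\sum_{n\ge0}W_ns^{-n-1}$.

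The function $(-1)^{lN}U$ is a product of factors $(a+s)/(a-s)$ with $a\ge a_{1l}$. Hence it has an expansion $\sum_{n\ge0}U_ns^n$ with $U_n\ge0$ in the disc $|s|<a_{1l}$. By Assumption~\ref{ass}, this disc contains the poles of $V$. Integration over a circle that separates them from the poles of $U$ gives
\begin{equation}\label{eq:pair}
(-1)^{lN}(k_{l+1}+\dots+k_d)=\sum_{n\ge0}U_nW_n.
\end{equation}
It remains to insert~\eqref{eq:W1}, in which $z_m=a_\circ$, and to note that $\sum_nU_na_\circ^n=|U(a_\circ)|$.
\end{proof}

\section{The Parity Law}\label{sec:parity}
If $d\ge2$, we denote the first spectral gap by $\gamma\coloneqq\lambda_2-\lambda_1$. Recall that then $\delta<\gamma$.

\subsection{An Even Number of Training Parameters}
\begin{theorem}\label{thm:even}
Let $N$ be even and $d\ge2$. If $d$ is odd, assume in addition that no $c_{ij}$ with $j>d$ lies in one of the intervals $[a_{1l},a_{Nl}]$, $l\le d$. Then, for every $\sigma>\lambda_d$, system~\eqref{eq:cl} has an eigenvalue with positive real part. In particular, no training system is stabilized.
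\end{theorem}
\begin{proof}
By translation, it suffices to show that~\eqref{eq:cl} is not stable for any $\sigma\in(\lambda_d,\lambda_{d+1})$. Suppose that it is stable for one such $\sigma$, so that $g>0$ on $[0,+\infty)$.

Lemma~\ref{lem:sign} with $l=d-1$ gives $k_d>0$. If $d$ is even, then $g(a_d)=k_d\prod_{j<d}(a_d-a_j)<0$, which is a contradiction.

Let $d$ be odd. For $j>d\ge l$, the $N$ factors of $\Theta_l(-c_{ij})$ have the same sign. Hence $k_j\ge0$ for $j>d$, by~\eqref{eq:gains}. We may assume that $f$ has finitely many terms. Indeed, $g(s)/(s+1)^d$ is bounded away from zero on $\bbC_{\ge0}$, and discarding a far tail of the series in~\eqref{eq:fg} changes it uniformly little there.

Let $-c_1>\dots>-c_n$ be the negative poles of $f$, if there are any, and set $c_0\coloneqq0$. Their residues are positive. Moreover $f(0)<0$, since $g(0)>0$ and $d$ is odd. Therefore $f$ has a zero $-\zeta_\nu$ with $c_{\nu-1}<\zeta_\nu<c_\nu$ for each $1\le\nu\le n$. It follows that
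\[
g(s)=P(s)\prod_{\nu=1}^n\frac{s+\zeta_\nu}{s+c_\nu},
\]
where $P$ is a real monic polynomial without zeros in $\bbC_{\ge0}$, and thus with positive coefficients. Every factor is positive and increasing on $[0,+\infty)$. Hence $\psi(s)\coloneqq g(s)/\prod_{j\le d-2}(a_j-s)$ is increasing on $[0,a_{d-2})$. From $f(s)=-\psi(s)/((s-a_{d-1})(s-a_d))$ we find
\[
k_{d-1}+k_d=-\frac{\psi(a_{d-1})-\psi(a_d)}{a_{d-1}-a_d}<0.
\]
This contradicts Lemma~\ref{lem:sign} with $l=d-2$.
\end{proof}

Unless the second mode is only weakly unstable, the feedback is worse than no control at all.

\begin{theorem}\label{thm:worse}
Let $N$ be even, $d\ge2$, and $(\gamma+\delta)^2\le2a_{12}(a_{11}+a_{12})$. Then, for every $\sigma\in\bbR$, system~\eqref{eq:cl} has a real eigenvalue larger than the largest eigenvalue $\sigma-\lambda_1$ of $\clA_\sigma$.
\end{theorem}
\begin{proof}
The gain $k_1$ is the divided difference of $\psi(s)\coloneqq F(s)\prod_i(s-a_{i1})$ at $a_{11},\dots,a_{N1}$. Hence $k_1=\psi^{(N-1)}(\xi)/(N-1)!$ for some $\xi\in[a_{11},a_{N1}]$. The function $\psi$ is the product of $G$, of the factors of $\Theta_3,\dots,\Theta_d$, and of the functions
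\[
\frac{(s+a_{i1})(s+a_{i2})}{s-a_{i2}}=s+a_{i1}+2a_{i2}+\frac{2a_{i2}(a_{i1}+a_{i2})}{s-a_{i2}},\qquad1\le i\le N.
\]
The latter have a nonpositive first derivative at $\xi$, because $0<\xi-a_{i2}\le\gamma+\delta$. Thus each factor $\varphi$ of $\psi$ satisfies $\varphi(\xi)>0$ and $(-1)^n\varphi^{(n)}(\xi)\ge0$ for all $n$, with strict inequality for $G$. The Leibniz rule gives $(-1)^{N-1}k_1>0$, that is, $k_1<0$. For $\sigma\in(\lambda_d,\lambda_{d+1})$ it follows that $g(a_1)<0$, so $g$ has a zero in $(a_1,+\infty)$. Translation gives the claim for all $\sigma$.
\end{proof}

\subsection{An Odd Number of Training Parameters}
In this subsection we take $\sigma=\sigma_N$ in~\eqref{eq:fg}. For a fixed pair $(i,j)$ with $j>d$ we abbreviate
\[
c\coloneqq-a_j,\qquad c'\coloneqq c_{ij},\qquad\text{so that}\quad0<c\le c'\le c+\delta.
\]
Let $d\ge1$. By~\eqref{eq:gains},
\begin{equation}\label{eq:dec}
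(s-a_1)f(s)=s-a_1+2S+\sum_{i,j}r_{ij}\ell_{ij}(s)-\sum_{j=2}^dk_j\frac{a_1-a_j}{s-a_j},
\end{equation}
where $\ell_{ij}\coloneqq1$ for $j\le d$, and $\ell_{ij}(s)\coloneqq1-\Theta(-c')\frac{a_1+c}{s+c}$ for $j>d$. If $\delta\le a_\circ$, then $a_d=a_\circ+\delta\le2a_\circ$, and hence $c'a_d\le a_\circ(2c+a_d)$. This gives
\begin{equation}\label{eq:elem}
\frac{c'-z}{c'+z}\le\frac c{c+a_d}\qquad\text{for all }z\ge a_\circ.
\end{equation}

\begin{theorem}\label{thm:one}
System~\eqref{eq:cl} is stable for all $\sigma\le\sigma_N$ if $d=0$. The same holds if $d=1$ and $\delta\le a_\circ$, provided that $N$ is odd or $\lambda_2-\sigma_N\ge a_\circ$.
\end{theorem}
\begin{proof}
If $d=0$, then $k_{ij}=r_{ij}\ge0$, and $\re g\ge1$ on $\bbC_{\ge0}$. Let $d=1$ and $j>1$. If $c'\ge a_\circ$, then~\eqref{eq:elem} gives $|\Theta(-c')|\le c/(c+a_1)$. If $c'<a_\circ$, then $N$ is odd by hypothesis, and $\Theta(-c')<0$. In both cases $\re\ell_{ij}\ge0$ on $\bbC_{\ge0}$. By~\eqref{eq:dec}, $\re g\ge2S-a_1>0$ there, and Lemma~\ref{lem:test} applies.
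\end{proof}

\begin{theorem}\label{thm:odd}
Let $N$ be odd, $d=2$, and
\begin{equation}\label{eq:width}
\delta\le\min\Bigl\{a_\circ,\ \frac{(N-1)a_\circ^2}\gamma\Bigr\}.
\end{equation}
Then system~\eqref{eq:cl} is stable for all $\sigma\le\sigma_N$. In particular, every training system is stabilized.
\end{theorem}
\begin{proof}
We show that $g(s)/(s+a_2)$ has positive real part on $\bbC_{\ge0}$.

\smallskip\noindent\emph{Step 1: Decomposition of $g$.} Set
\[
\rho\coloneqq\frac{a_{11}}{a_{12}}=\max_i\frac{a_{i1}}{a_{i2}},\qquad Q\coloneqq(1+\rho)a_2\ge a_1+a_2.
\]
In the product $|\Theta_1(a_\circ)|=\prod_i\bigl(1+\frac{2a_\circ}{a_{i1}-a_\circ}\bigr)$, the first factor equals $(1+\rho)a_\circ/\gamma$. The others exceed $1+a_\circ/\gamma$, since $a_{i1}-a_\circ\le\gamma+\delta<2\gamma$. By~\eqref{eq:width},
\[
\gamma|\Theta_1(a_\circ)|>(1+\rho)a_\circ\Bigl(1+\frac{(N-1)a_\circ}\gamma\Bigr)\ge(1+\rho)(a_\circ+\delta)=Q.
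\]
As $N$ is odd, Lemma~\ref{lem:sign} with $l=1$ provides $\varepsilon>0$ such that
\[
-\gamma k_2=\varepsilon+2QS_2+Q\sum_{i,j}r_{ij}\bigl(1-\Theta_2(-c_{ij})\bigr).
\]
Multiplying~\eqref{eq:dec} by $s-a_2$, we obtain $g=\varepsilon+h_0+\sum_{i,j}r_{ij}h_{ij}$, where
\begin{align*}
h_0(s)&\coloneqq(s-a_2)(s-a_1+2S)+2QS_2,\\
h_{ij}(s)&\coloneqq(s-a_2)\ell_{ij}(s)+Q\bigl(1-\Theta_2(-c_{ij})\bigr).
\end{align*}
It suffices to prove, for each of these functions $h$, that
\begin{equation}\label{eq:PR}
\Phi_h(\tau)\coloneqq\re\bigl(h(\mathrm i\tau)(a_2-\mathrm i\tau)\bigr)\ge0\qquad\text{for all }\tau\in\bbR.
\end{equation}
Indeed, the rational functions $h_{ij}(s)/(s+a_2)$ and $h_0(s)/(s+a_2)-s$ are bounded on $\bbC_{\ge0}$. By~\eqref{eq:PR} and the minimum principle, their real parts are nonnegative there. Hence $\re\frac{g(s)}{s+a_2}\ge\re\frac\varepsilon{s+a_2}>0$.

\smallskip\noindent\emph{Step 2: The terms $h_0$, $h_{i1}$, and $h_{i2}$.} We have
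\[
\Phi_{h_0}(\tau)=a_2(a_1a_2-2a_2S+2QS_2)+(2S-a_1-2a_2)\tau^2\ge0,
\]
because $a_1+a_2\le S\le(1+\rho)S_2$. For $j\le2$ we have $h_{ij}(s)=s+h_{ij}(0)$, so that $\Phi_{h_{ij}}(\tau)=\tau^2+a_2h_{ij}(0)$. Here $h_{ij}(0)\ge0$, since $\Theta_2(-c_{i2})=0$ and $\Theta_2(-c_{i1})\le\frac{a_1-a_2}{a_1+a_2}$.

\smallskip\noindent\emph{Step 3: The terms $h=h_{ij}$ with $j>2$.} Write $\theta_1\coloneqq\Theta_1(-c')$, $\theta_2\coloneqq\Theta_2(-c')$, and $\theta\coloneqq\theta_1\theta_2$. Then $h(s)=s+D+w/(s+c)$, with
\[
D\coloneqq Q(1-\theta_2)-a_2-\theta(a_1+c),\qquad w\coloneqq\theta(a_1+c)(a_2+c).
\]
Consequently,
\[
\Phi_h(\tau)=a_2h(0)+\tau^2\Bigl(1-\frac{w(a_2+c)}{c(c^2+\tau^2)}\Bigr)=\tau^2+a_2D+w\,\frac{a_2c-\tau^2}{c^2+\tau^2}.
\]
By the first expression, \eqref{eq:PR} holds if
\begin{equation}\label{eq:A}
h(0)=Q(1-\theta_2)-a_2+\theta a_2\frac{a_1+c}c\ge0\quad\text{and}\quad\theta(a_1+c)(a_2+c)^2\le c^3.
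\end{equation}
By the second, it also holds if $0\le w\le a_2D$, that is, if
\begin{equation}\label{eq:B}
\theta\ge0\quad\text{and}\quad Q(1-\theta_2)\ge a_2+\theta(a_1+c)\Bigl(2+\frac c{a_2}\Bigr).
\end{equation}
Retaining one or two factors of $\theta_1$ or $\theta_2$, and using~\eqref{eq:elem}, we find
\begin{subequations}
\begin{align}
|\theta_1|&\le\frac{a_1-c}{a_1+c}&&\text{if }c'\le a_1,\label{eq:t1}\\
|\theta_2|&\le\frac c{c+a_2}&&\text{if }c'\ge a_\circ,\label{eq:t2}\\
0\le\theta_2&\le\Bigl(\frac c{c+a_2}\Bigr)^2&&\text{if }c'\ge a_2.\label{eq:t3}
\end{align}
\end{subequations}
Since $N$ is odd, $\theta\le0$ whenever $a_2\le c'\le a_{11}$. The following cases are therefore exhaustive.
\begin{itemize}
\item[-] Case $c'<a_\circ$. Since $N$ is odd, $\theta_1$ and $\theta_2$ are negative. Moreover, $|\theta_2|\le\frac{a_2-c'}{a_2+c'}\le\frac{a_2}{a_2+c}$. With~\eqref{eq:t1}, the right-hand side in~\eqref{eq:B} is at most $a_2+a_1(1+|\theta_2|)\le Q(1-\theta_2)$. Thus~\eqref{eq:B} holds.

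\item[-] Case $a_\circ\le c'\le a_1$ and $\theta\le0$. The second inequality in~\eqref{eq:A} is trivial. By~\eqref{eq:t1} and~\eqref{eq:t2},
\[
h(0)\ge(a_1+a_2)(1-|\theta_2|)-a_2-|\theta_2|a_2\frac{a_1-c}c=a_1\Bigl(1-|\theta_2|\frac{c+a_2}c\Bigr)\ge0.
\]

\item[-] Case $a_\circ\le c'\le a_2$ and $\theta>0$. As $a_2\le2a_\circ$, each of the $N\ge3$ factors of $\theta_2$ has modulus at most $\frac13$. By~\eqref{eq:t1} and $c\le a_2$, the right-hand side in~\eqref{eq:B} is at most $a_2+\frac19a_1\le\frac{26}{27}Q\le Q(1-\theta_2)$. Thus~\eqref{eq:B} holds.

\item[-] Case $a_{11}\le c'\le a_1$ and $\theta>0$. We have $a_1=a_\circ+\delta+\gamma>3\delta$, and hence $c\ge a_1-2\delta>a_1/3$. Therefore $|\theta_1|\le\frac\delta{2a_1-\delta}<\frac15<\frac c{c+a_1}$. With~\eqref{eq:t3}, this gives the second inequality in~\eqref{eq:A}. By~\eqref{eq:t2} and $c\le a_1$, we also have $h(0)\ge Q\frac{a_2}{c+a_2}-a_2\ge0$.

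\item[-] Case $c'>a_1$. From $c'\le2c+a_1$ we get $0<\theta_1\le\frac{c'-a_1}{c'+a_1}\le\frac c{c+a_1}$. With~\eqref{eq:t3}, this gives the second inequality in~\eqref{eq:A}. Let $\theta_{nl}\coloneqq\frac{c'-a_{nl}}{c'+a_{nl}}$ for $l=1,2$. Then $0<\theta_{n1}<\theta_{n2}$ and $1-\theta_{n1}\le\rho(1-\theta_{n2})$. The identity
\[
1-\theta_l=\sum_{n=1}^N(1-\theta_{nl})\prod_{\nu<n}\theta_{\nu l}
\]
yields $1-\theta_1\le\rho(1-\theta_2)$. Hence $1-\theta\le(1+\rho)(1-\theta_2)$, and $h(0)\ge Q(1-\theta_2)-a_2(1-\theta)\ge0$.
\end{itemize}
This proves~\eqref{eq:PR} in all cases, and Lemma~\ref{lem:test} ends the proof.
\end{proof}

\subsection{Three or More Unstable Modes}
With a third unstable mode, the correct signs are no longer enough. The modal gains can grow at different exponential rates in $N$, so that the last unstable mode is left almost uncontrolled.

\begin{theorem}\label{thm:three}
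Let $d\ge3$ and $\sigma_*\in(\lambda_d,\lambda_{d+1})$. Suppose that the numbers $a_j=\sigma_*-\lambda_j$ satisfy $a_{d-1}^2>a_{d-2}a_d$. Then there are $\varepsilon>0$ and $N_0$, depending only on $a_1,\dots,a_d$, with the following property. If $\varSigma\subset[\sigma_*-\varepsilon,\sigma_*+\varepsilon]$ and $N\ge N_0$, then no training system is stabilized.
\end{theorem}
\begin{proof}
Let
\begin{equation}\label{eq:vartheta}
\vartheta(s)\coloneqq\prod_{j=1}^d\frac{s+a_j}{s-a_j}.
\end{equation}
Let $x$ minimize $|\vartheta|$ on $(a_{d-1},a_{d-2})$, and set $y\coloneqq a_{d-2}a_d/x\in(a_d,a_{d-1})$. For $s>0$, the modulus of the $j$-th factor of $\vartheta$ is a strictly decreasing function of $|\log(s/a_j)|$. When we pass from $x$ to $y$, these distances are interchanged for $j=d-2$ and $j=d$. They increase for $j<d-2$ and, by hypothesis, for $j=d-1$. We can thus fix numbers
\[
1<|\vartheta(y)|<\mu_1<\mu_2<|\vartheta(x)|.
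\]
Below, $\varepsilon\in(0,a_d/2)$ is small and fixed, and $C$ denotes constants depending only on $a_1,\dots,a_d$ and $\varepsilon$. By~\eqref{eq:G}, the ratio $G(t)/G(1)$ lies between $1$ and $1/t$ for all $t>0$.

We first use~\eqref{eq:pair} with $l=d-1$. Its terms are nonnegative, and $W(y)\le2V(y)G(y)$. For small $\varepsilon$ this gives
\begin{equation}\label{eq:up}
|k_d|\le|U(y)|\,yW(y)\le2y|\Theta(y)|G(y)\le CG(1)\mu_1^N.
\end{equation}

Next we use~\eqref{eq:pair} with $l=d-2$, together with~\eqref{eq:W2}. Consider
\[
\vartheta_\varepsilon(s)\coloneqq\prod_{j=1}^{d-2}\frac{a_j+\varepsilon+s}{a_j+\varepsilon-s}\ \prod_{j=d-1}^d\frac{s+a_j-\varepsilon}{s-a_j+\varepsilon}
\]
in the annulus $a_{d-1}-\varepsilon<|s|<a_{d-2}+\varepsilon$, where all its Laurent coefficients $[s^n]\vartheta_\varepsilon$ are positive. The coefficients of $(-1)^{lN}U$ and of $\phi_3\cdots\phi_m$ do not increase if we drop factors, move the poles of $U$ outwards, or move the $z_n$ inwards. Hence
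\[
|k_{d-1}+k_d|\ge C^{-1}G(1)\,[s^1]\vartheta_\varepsilon^{N-2}.
\]
On the positive real segment of the annulus, $\vartheta_\varepsilon$ is convex in $\log s$ and has an interior minimizer $x_\varepsilon$. Its minimum tends to $|\vartheta(x)|$ as $\varepsilon\to0$, so we may assume that $\vartheta_\varepsilon(x_\varepsilon)>\mu_2$. The numbers $x_\varepsilon^n[s^n]\vartheta_\varepsilon/\vartheta_\varepsilon(x_\varepsilon)$ form a probability distribution on the integers with full support, mean zero, and finite variance $v$. By the local limit theorem \cite[\S49]{GK}, a sum of $n$ independent variables with this distribution equals $1$ with probability $(1+o(1))(2\pi vn)^{-1/2}$. For large $N$, it follows that
\begin{equation}\label{eq:low}
\kappa\coloneqq\max_{j\le d}|k_j|\ge G(1)\mu_2^N.
\end{equation}

Now take $\sigma=\sigma_*$ in~\eqref{eq:fg}. On the disc $\mathcal D\coloneqq\{|s-a_d|<a_d/2\}$, the bound $|k_{ij}|\le r_{ij}$ for $j>d$ gives
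\begin{equation}\label{eq:rest}
\Bigl|1+\sum_{j>d}\frac{k_j}{s-a_j}\Bigr|\le CG(1).
\end{equation}
Suppose that there is a sequence of admissible data with $N\to\infty$ for which $g$ has no zero in $\mathcal D$. Along a subsequence, $k_j/\kappa\to\kappa_j$ for $j\le d$, where $\max_j|\kappa_j|=1$. By \eqref{eq:up}--\eqref{eq:rest}, we have $\kappa_d=0$ and
\[
\frac{g(s)}\kappa\to\sum_{j<d}\kappa_j\prod_{l\le d,\ l\ne j}(s-a_l)\qquad\text{uniformly on }\mathcal D.
\]
The limit is a nonzero polynomial that vanishes at $a_d$. This contradicts Hurwitz's theorem. Thus, for large $N$, system~\eqref{eq:cl} with $\sigma=\sigma_*$ has an eigenvalue with real part larger than $a_d/2>\varepsilon$. The claim follows by translation.
\end{proof}

\subsection{Narrow Training Sets}
We combine the previous results in the regime of small uncertainty.

\begin{definition}
A \emph{configuration with $d$ unstable modes} consists of a family~\eqref{eq:sys}, a weight $\alpha>0$, and a parameter $\sigma_*\in(\lambda_d,\lambda_{d+1})$. We require that $\lambda_1,\dots,\lambda_d$ be distinct, that $b_1,\dots,b_d$ be nonzero, and that the nonresonance condition $2\sigma_*\ne\lambda_j+\lambda_l$ hold for all $j,l$. We say that $N$ \emph{succeeds} (respectively, \emph{fails}) for the configuration if every training set of $N$ parameters sufficiently close to $\sigma_*$ yields a feedback that stabilizes all (respectively, none) of the training systems.
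\end{definition}

\begin{corollary}\label{cor:table}
For $N\ge2$ and $d\ge0$, the outcome is given by the following table.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
&$d=0$&$d=1$&$d=2$&$d\ge3$\\\hline
$N$ odd&always&always&always&sometimes\\\hline
$N$ even&always&sometimes&never&never\\\hline
\end{tabular}
\end{center}
Here ``always'' means that $N$ succeeds for every configuration with $d$ unstable modes, and ``never'' means that it fails for every such configuration. The entry ``sometimes'' means that both success and failure occur, for each of the pairs $(N,d)$ concerned.
\end{corollary}
\begin{proof}
The entries ``always'' and ``never'' follow from Theorems~\ref{thm:one}, \ref{thm:odd}, and~\ref{thm:even}.

Let $d=1$ and let $N$ be even. Take $M=2$, $(\lambda_1,\lambda_2)=(0,1)$, $b_1=b_2=1$, and $\alpha=1$. For $0<\sigma_*<\frac12$, Theorem~\ref{thm:one} gives success. Now let $\varSigma\cup\{\sigma\}\subset(1-\eta,1)$ and $\eta\to0$. By Lemma~\ref{lem:fact} we have $c_{i2}G(c_{i2})\le1+\sqrt2$, so $r_{i2}$ stays above a positive constant. Since $\Theta(-c_{i2})\to1$, so does $k_2$. Therefore
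\[
g(0)=-a_1+2S+R-\frac{k_2}{1-\sigma}\to-\infty,
\]
and $N$ fails for $\sigma_*$ close to $1$.

Let $d\ge3$ and let $N$ be odd. Take $M=d$, write $a_j=\sigma_*-\lambda_j$, and let $\vartheta$ be as in~\eqref{eq:vartheta}. Each $k_j$ is a contour integral of $\Theta G$ around $a_j$. By Lemma~\ref{lem:fact},
\begin{equation}\label{eq:limit}
k_j\to k_j^*\coloneqq\operatorname*{Res}_{s=a_j}\vartheta(s)^N\qquad\text{as}\quad\alpha^{-1}+\max_i|\sigma_i-\sigma_*|\to0.
\end{equation}
Set $f^*(s)\coloneqq1+\sum_jk_j^*/(s-a_j)$. For large $\alpha$, the number $N$ succeeds if $f^*$ has $d$ zeros with negative real part, and it fails if $f^*$ has a zero with positive real part.

First choose $a_j=\eta^{j-1}$ and let $\eta\to0$. Then $\vartheta(a_jz)\to(-1)^{j-1}\frac{z+1}{z-1}$, so that $k_j^*/a_j\to(-1)^{j-1}2N$. Locally uniformly for $z\notin\{0,1\}$, we obtain
\[
f^*(a_jz)\to1+\frac{2N}{z-1}\quad(j\text{ odd}),\qquad f^*(a_jz)\to1-2N-\frac{2N}{z-1}\quad(j\text{ even}).
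\]
The limits vanish at $1-2N$ and at $-1/(2N-1)$, respectively. For small $\eta$ this gives a zero of $f^*$ with negative real part at each of the $d$ scales, and hence success.

Next choose $(a_1,\dots,a_d)=(2,1,\eta,\dots,\eta^{d-2})$. As $\eta\to0$, we have $k_2^*\to-q_N$ and $k_1^*\to6N+q_N$, where
\begin{equation}\label{eq:q}
q_N\coloneqq[t^{N-1}]\Bigl(\frac{(2+t)(3+t)}{1-t}\Bigr)^N=[t^{N-1}](6+11t+12t^2+12t^3+\cdots)^N\ge6N\,11^{N-1}.
\end{equation}
For $j\ge3$, the limit of $k_j^*/a_j$ is the same as before. Hence $f^*(\eta z)\to\zeta+\frac{2N}{z-1}$, with $\zeta\coloneqq1-3N+q_N/2>2N$. This limit vanishes at $1-2N/\zeta\in(0,1)$, which gives failure.
\end{proof}

\begin{remark}
If $M=d\ge2$, a different cost functional cannot repair the even case. Let $(p_{ij})$ be \emph{any} vector $p$ for which $\bfA_\varSigma-\bfB p^\top$ is stable. The characteristic polynomial $\chi$ of this matrix has positive coefficients, and $F=\chi/\prod_{i,j}(s-a_{ij})$. Hence $(-1)^{lN}(k_{l+1}+\dots+k_d)$ is the divided difference of
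\[
\chi(s)\Big/\prod_{j\le l}\prod_i(a_{ij}-s)
\]
at the points $a_{ij}$, $j>l$. All Taylor coefficients of this function at the origin are positive, and so the divided difference is positive. Since the proof of Theorem~\ref{thm:even} uses only this sign when $M=d$, the gain $-p^\top\clE$ stabilizes no training system if $N$ is even.
\end{remark}

\section{Example: The Heat Equation}\label{sec:heat}
As in \cite[Sect.~4.3]{GKR}, consider
\begin{equation}\label{eq:heat}
\partial_ty=\partial_\xi^2y+\sigma y+\mathbf 1_{(\omega_1,\omega_2)}(\xi)u(t),\qquad y(t,0)=y(t,2\pi)=0,
\end{equation}
for $\xi\in(0,2\pi)$, with $0\le\omega_1<\omega_2\le2\pi$. In the basis $\sin(j\xi/2)$, this is~\eqref{eq:sys} with $M=\infty$ and
\[
\lambda_j=\frac{j^2}4,\qquad b_j=\frac2{j\pi}\Bigl(\cos\frac{j\omega_1}2-\cos\frac{j\omega_2}2\Bigr).
\]
Finite values of $M$ give the spectral Galerkin approximations. We always have $b_1>0$, and $b_2=0$ only if $\omega_1+\omega_2=2\pi$.

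\subsection{Two Unstable Modes}
\begin{corollary}\label{cor:heat}
Let $\omega_1+\omega_2\ne2\pi$, $2\le M\le\infty$, and $\alpha>0$. Let $\varSigma$ be any set of $N\ge2$ parameters in $[13/8,9/4)$. If $N$ is odd, then $K_\varSigma$ stabilizes the system for every $\sigma\le\max\varSigma$. If $N$ is even, then for every $\sigma$ the closed-loop system has a real eigenvalue larger than the uncontrolled growth rate $\sigma-\frac14$.
\end{corollary}
\begin{proof}
We have $\gamma=\frac34$ and $\delta<\frac58\le a_\circ$, and Assumption~\ref{ass} holds with $d=2$. If $N$ is odd, then $(N-1)a_\circ^2/\gamma\ge\frac{25}{24}>\delta$, and Theorem~\ref{thm:odd} applies. If $N$ is even, Theorem~\ref{thm:worse} applies, because $(\gamma+\delta)^2<\frac94<\frac52\le2a_{12}(a_{11}+a_{12})$.
\end{proof}

The alternation can be checked by hand in a limiting case. Let $M=2$, let $\alpha\to\infty$, and let $\varSigma$ shrink to $\sigma=\frac74$, where $(a_1,a_2)=\frac34(2,1)$. As in~\eqref{eq:limit}, we have $k_2\to\frac34(-1)^Nq_N$ and $k_1+k_2\to\frac34\cdot6N$. The closed-loop eigenvalues thus tend to $\frac34$ times the roots of
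\[
\chi_N(z)\coloneqq z^2+(6N-3)z+2-6N-(-1)^Nq_N.
\]
Table~\ref{tab:chi} lists the first of these polynomials. The row $N=1$ is the ordinary Riccati feedback.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|r|l|c|}
\hline
$N$&$q_N$&$\chi_N(z)$&closed loop\\\hline
1&6&$z^2+3z+2$&stable\\
2&132&$z^2+9z-142$&unstable\\
3&3474&$z^2+15z+3458$&stable\\
4&99336&$z^2+21z-99358$&unstable\\
5&2966430&$z^2+27z+2966402$&stable\\\hline
\end{tabular}
\vskip8pt
\caption{Exact limits of the rescaled closed-loop polynomials for $\sigma=7/4$.}
\label{tab:chi}
\end{table}

\begin{remark}
The second term in~\eqref{eq:width} cannot be dropped. Take $M=2$ and $\varSigma=\{1+4\eta,1+5\eta,1+8\eta\}$, so that $\delta=a_\circ$. Let first $\alpha\to\infty$ and then $\eta\to0$. We find $k_2=-34\eta+o(\eta)$. For $\sigma=\sigma_3$, this gives
\[
g(0)=-a_2(2S-a_1)-\gamma k_2=-6\gamma\eta+o(\eta)<0,
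\]
so the third training system is not stabilized.
\end{remark}

\subsection{More Unstable Modes}
Let $3\le d\le M$ and $b_1\cdots b_d\ne0$. Theorem~\ref{thm:worse} applies to every training set in $(d^2/4,(d+1)^2/4)$ with $\delta<\frac34$ and even $N$. The feedback therefore increases the growth rate in this range as well.

Furthermore, the gaps $\lambda_{j+1}-\lambda_j$ increase, so that $a_{d-1}>\frac12(a_{d-2}+a_d)\ge\sqrt{a_{d-2}a_d}$. Hence Theorem~\ref{thm:three} applies at every $\sigma_*$ in this interval. Sufficiently large training sets that are sufficiently close to $\sigma_*$ fail, whatever their parity.

\section{Conclusions}
For self-adjoint systems with one input and an uncertain reaction coefficient, the number of training parameters can determine whether the ensemble feedback stabilizes, however small the uncertainty is. With two unstable modes, and under Assumption~\ref{ass} and the explicit bound~\eqref{eq:width}, the training systems are stabilized if and only if their number is odd. With at most two unstable modes, a narrow training set should therefore be chosen with an odd number of elements.

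With three or more unstable modes, an odd number is necessary for narrow nonresonant training sets, but it is not sufficient. For the heat equation in this range we have proved failure of narrow training sets when $N$ is even or large. We have not decided whether a small odd $N$ can succeed there. Systems with several inputs, or with parameter-dependent eigenfunctions, are not covered by our results.

\end{document}
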